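# Sharp Bounds on Robust Separability for Adversarial Training with Correlated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is the standard defense against small perturbations of the input. For linear classifiers on Gaussian mixtures, Javanmard and Soltanolkotabi computed its high-dimensional behavior exactly. Their formulas are explicit for isotropic features. For correlated features and $\ell_p$ perturbations with $p\ne2$, they involve high-dimensional widths that are assumed to converge and are not evaluated. In this paper we determine how far correlations can move the threshold for robust separability. For every covariance, every mean and every $p\in[1,\infty]$, we place it between two thresholds built from independent noise. The lower one uses the variance of each feature given all the others, and the upper one uses its marginal variance. Given common values of these variances and the signal-to-noise ratio, we find the exact range of the threshold and construct mixtures that fill it. The same comparison brackets the adversarial training loss and constrains the standard and robust accuracies.

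## 1 Introduction

Classifiers that perform well on natural data can often be fooled by slight changes to their inputs. Adversarial training responds by fitting the worst perturbation of each training point. Its outcome depends delicately on the sample size, the perturbation norm and the data distribution, which has motivated exact analyses in simple models.

Javanmard and Soltanolkotabi [JS22] gave such an analysis for a mixture of two Gaussians with $n/d\to\delta$. Below a threshold value of $\delta$, some linear classifier fits all perturbed training points, and above it none does. For isotropic features they reduce the threshold to one-dimensional integrals. For a covariance $\Sigma$ having the class mean as an eigenvector, their Theorem 6.1 expresses it through the limiting width of a $d$-dimensional set. They verify the convergence hypotheses behind their anisotropic accuracy formulas only for $p=2$, using the spectrum of $\Sigma$.

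A simple example shows that the spectrum is insufficient for any other $p$. Start with pure-noise isotropic data and form two data sets of $k$ times the dimension. In the first, multiply by $\sqrt k$ and pad with zeros. In the second, repeat each coordinate $k$ times. The two covariances have the same spectrum. The first data set is robustly separable at radius $\varepsilon$ exactly when the original one is at radius $\varepsilon k^{-1/2}$. For the second, the best classifier is constant on blocks, and the corresponding radius is $\varepsilon k^{-1/p}$. The critical radii thus differ by an arbitrarily large factor. We show that the threshold is controlled instead by the diagonals of $\Sigma$ and $\Sigma^{-1}$.

### 1.1 Contributions

We prove that the threshold $\delta_\Sigma$ satisfies $\delta_-\le\delta_\Sigma\le\delta_+$, where $\delta_\pm$ involve only one-dimensional Gaussian integrals. The inequalities hold in every dimension and lose no constant. They need no eigenvector assumption and no bound on the spectrum.

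We then solve the extremal problem. Suppose every feature has marginal variance $\sigma_+^2$ and conditional variance $\sigma_-^2$, and the signal-to-noise ratio is $V$. For an explicit scalar function $\Delta_p$ and normalized adversarial power $\varepsilon_0$,
$$\Delta_p(\varepsilon_0/\sigma_-,0)\ \le\ \delta_\Sigma\ \le\ \Delta_p(\varepsilon_0/\sigma_+,V).$$
When $\sigma_-<\sigma_+$, every value strictly between the two ends occurs in the limit. In particular, no pattern of correlations lets a linear classifier robustly fit more pure noise than independent features of the same variance do, to leading order.

Finally, we confine the accuracies of every robust separator to a region that does not depend on the correlations, and we bracket the training loss in the non-separable regime. All of these results rest on one comparison, which we prove by a maximum principle for the Legendre transform of a heat flow.

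### 1.2 Related work

Three lines of research are relevant.

**Exact asymptotics.** Taheri, Pedarsani and Thrampoulidis [TPT20] analyze ridge-regularized adversarial training for covariances of bounded spectrum, with explicit $\ell_\infty$ formulas in the diagonal case. Tanner et al. [TVLK24] study structured features and attack geometries. These works evaluate a given model, whereas we compare different covariances. Our passage from the data to a width follows the established use of Gordon's inequality [Gor88, TOH15, JS22]. Working with a finite-dimensional expected problem follows [CMW23], and our uniform bound on the training loss is of the kind developed in [ZKS+22].

**Covariance-free width bounds.** The closest earlier bound we know is due to Bellec [Bel19]. For the $\ell_1$ ball, which corresponds to $p=\infty$, he bounds the localized width under any covariance with unit diagonal, up to a universal constant. Locating a phase transition requires the exact constant. We obtain it for every $p$, together with a lower bound and with the class mean included.

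**Gaussian correlation inequalities.** Independence is extremal in Šidák's inequality [Sid67] and in Royen's theorem [Roy14]. Nakamura and Tsuji [NT25] replace symmetry by centering, and [CM26] gives a formulation through convex-order minorants. Our Proposition 3.3 belongs to this family, with optimal values in place of probabilities, and borrows the centering idea. For even penalties its upper bound is a Šidák-type inequality for expected Moreau envelopes. We claim no priority for that special case, which is close to this recent work. Borell [Bor03] used heat flow and a maximum principle to prove Gaussian inequalities, and the Legendre transform of the heat equation also appears in martingale transport [HT19].

## 2 Problem formulation

**Notations.** Throughout, $1/p+1/q=1$, $g\sim N(0,1)$, $h\sim N(0,I_d)$, and $\Phi$ is the distribution function of $g$. We write $|\cdot|$ for the Euclidean norm and $\|\theta\|_\Gamma^2=\theta^T\Gamma\theta$. For a random vector, $\|\Theta\|_{L^q}=(\mathbb E\|\Theta\|_q^q)^{1/q}$, read as an essential supremum when $q=\infty$. "With high probability" (w.h.p.) means with probability tending to one. We set
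$$H(r)=\mathbb E(g-r)_+^2 .$$
The function $\sqrt H$ is positive, decreasing and 1-Lipschitz, and $\sqrt{H(r)}\ge-r$.

### 2.1 Adversarial training and robust separability

Given pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, adversarial training against $\ell_p$ perturbations of radius $\varepsilon$ minimizes
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell\big(y_i\langle x_i,\theta\rangle-\varepsilon\|\theta\|_q\big).$$
We take $\ell$ to be nonnegative, convex, nonincreasing, nonconstant and 1-Lipschitz, as the logistic and hinge losses are. A *robust separator* is a $\theta$ with $y_i\langle x_i,\theta\rangle>\varepsilon\|\theta\|_q$ for all $i$. The data are *robustly separable* if one exists.

### 2.2 Data model and asymptotic setting

The pairs are i.i.d., with $x_i\mid y_i\sim N(y_i\mu,\Sigma)$ and $\Sigma\succ0$.

**Assumption 1 (Asymptotic setting).**

- (a) $n\to\infty$ and $n/d\to\delta\in(0,\infty)$.
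- (b) $\mu^T\Sigma^{-1}\mu\le V^2$ for a constant $V$.
- (c) $\varepsilon=\varepsilon_0d^{1/p-1/2}$ for a constant $\varepsilon_0>0$.

Part (c) is the scaling of [JS22], with their moment of the mean absorbed into $\varepsilon_0$. Assumption 1 is in force throughout. Define
$$D_+=\operatorname{diag}(\Sigma_{jj}),\qquad D_-=\operatorname{diag}\big(1/(\Sigma^{-1})_{jj}\big).$$
Within a class, $D_+$ lists the marginal variances and $D_-$ lists the variance of each feature given the others. In particular $D_-\preceq D_+$.

### 2.3 Standard and robust accuracies

The *triple* of a classifier $\theta$ is
$$a(\theta)=\|\theta\|_\Sigma,\qquad s(\theta)=\langle\mu,\theta\rangle,\qquad \kappa(\theta)=\varepsilon\|\theta\|_q .$$
Put $r(\theta)=s(\theta)-\kappa(\theta)$, and note that $|s(\theta)|\le Va(\theta)$. By [JS22, Lemma 2.1], the standard and robust accuracies of $\theta\neq0$ are
$${\sf SA}(\theta)=\Phi\big(s(\theta)/a(\theta)\big),\qquad {\sf RA}(\theta)=\Phi\big(r(\theta)/a(\theta)\big).$$

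## 3 Prelude: a comparison principle for widths

Correlations act in two ways. They change the quality of each fixed classifier, and they change how well a classifier can fit noise. The following definition separates the two effects.

**Definition 3.1 (Width).** Let $\Gamma\succ0$ and $a>0$. A square-integrable function $\Theta=\Theta(h)\in\mathbb R^d$ with mean $m$ is *admissible* for $(a,s,\kappa)$ if
$$\|m\|_\Sigma^2+\mathbb E\|\Theta-m\|_\Gamma^2<a^2,\qquad \langle\mu,m\rangle>s,\qquad \varepsilon\|\Theta\|_{L^q}<\kappa .$$
Let $\mathcal F$ be the set of triples having an admissible $\Theta$. On $\mathcal F$, define
$$\omega_\Gamma(a,s,\kappa)=d^{-1/2}\sup_{\Theta\text{ admissible}}\mathbb E\langle\Gamma^{1/2}h,\Theta\rangle .$$

If $\Theta$ is admissible then so is the constant $m$, so $\mathcal F$ does not depend on $\Gamma$. The width is positively homogeneous, and $0\le\omega_\Gamma\le a$. We abbreviate the subscripts $D_\pm$ to $\pm$.

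For diagonal $\Gamma$, nothing is lost by replacing $\Theta_j$ with $\mathbb E[\Theta_j\mid h_j]$. Hence $\omega_\pm$ involve only one-dimensional Gaussian integrals, and correlations enter them only through $D_-$ and the quadratic form $\|m\|_\Sigma^2$.

**Theorem 3.2.** *For every $d$, $\mu$, $\Sigma\succ0$ and $p\in[1,\infty]$,*
$$\omega_-\le\omega_\Sigma\le\omega_+\quad\text{on }\mathcal F .$$

This is the constrained form of an inequality for arbitrary separable convex penalties.

**Proposition 3.3.** *Let $R(\theta)=\sum_j\rho_j(\theta_j)$, where each $\rho_j:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and finite near $0$. Define*
$$G_\Gamma(R)=\sup_{Y\in L^2,\ \mathbb EY=0}\mathbb E\Big[\langle\Gamma^{1/2}h,Y\rangle-\tfrac12\|Y\|_\Gamma^2-R(Y)\Big].$$
*Then $G_-(R)\le G_\Sigma(R)\le G_+(R)$.*

Both statements are proved in Appendix A.

## 4 Main results for correlated features

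### 4.1 Phase transition for robust separability

Define
$$\delta_\Gamma=\sup_{(1,s,\kappa)\in\mathcal F}\frac{\omega_\Gamma(1,s,\kappa)^2}{H(s-\kappa)},$$
and let $\nu=\max_j\Sigma_{jj}(\Sigma^{-1})_{jj}$ be the largest variance inflation factor.

**Theorem 4.1.**

- *(a) In every dimension, $\delta_-\le\delta_\Sigma\le\delta_+\le\nu\,\delta_-$.*
- *(b) If $\delta<\liminf\delta_\Sigma$, the data are robustly separable w.h.p. If $\delta>\limsup\delta_\Sigma$, then w.h.p. they are not.*

Three cases illustrate the theorem.

- **Example 1 (Independent features).** For diagonal $\Sigma$ the three thresholds coincide. For $\Sigma=I$ they locate the transition of [JS22, Theorem 4.1].
- **Example 2 (Pure noise).** If $\mu=0$, passing to the odd part of $\Theta$ shows that one may take $m=0$. Then $\delta_\pm$ are exactly the thresholds of the models with covariances $D_\pm$.
- **Example 3 (Autoregressive features).** If $\Sigma_{jk}=\rho^{|j-k|}$, then $\nu\le(1+\rho^2)/(1-\rho^2)$. For $\rho=0.3$ the bracket has ratio below $1.2$ for every $\mu$ and $p$, although the condition number is about $3.45$.

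### 4.2 The exact range of the threshold

Define the scalar width
$$w_q(\alpha,k)=\sup\big\{\mathbb E[gT]:\ \|T\|_{L^2}\le\alpha,\ \|T\|_{L^q}\le k\big\}.$$
By conditioning and symmetrizing, $T$ may be taken to be an odd function of $g$. Let
$$\Delta_p(\varepsilon_0,V)=\sup_{0\le t\le1,\ k\ge0}\frac{w_q(\sqrt{1-t^2},k)^2}{H(Vt-\varepsilon_0k)} .$$

**Theorem 4.2.** *Let $p\in[1,\infty]$ and $0<\sigma_-\le\sigma_+$.*

- *(a) If $\sigma_-^2I\preceq D_-$ and $D_+\preceq\sigma_+^2I$, then*
$$\Delta_p(\varepsilon_0/\sigma_-,0)\le\delta_\Sigma\le\Delta_p(\varepsilon_0/\sigma_+,V).\tag{4.1}$$
- *(b) Let $\sigma_-<\sigma<\sigma_+$ and $0\le V_1\le V$. For all large even $d$ there is a model with*
$$D_-=\sigma_-^2I,\qquad D_+=\sigma_+^2I,\qquad \mu^T\Sigma^{-1}\mu=V^2,$$
*such that $\delta_\Sigma\to\Delta_p(\varepsilon_0/\sigma,V_1)$. These limits include every number strictly between the two ends of (4.1).*

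Thus no better bound can be stated in terms of $\sigma_-$, $\sigma_+$ and $V$. For $V>0$ and $V_1\in\{0,V\}$, the mean in our construction is an eigenvector of $\Sigma$. Imposing the eigenvector assumption of [JS22] therefore improves neither end.

### 4.3 SA and RA in the separable regime

The next result covers all robust separators, including the max-margin classifier studied in [JS22]. We read $0/0$ as $0$.

**Theorem 4.3.** *Suppose $D_+\preceq\sigma_+^2I$ for a constant $\sigma_+$, and fix $\zeta>0$. W.h.p., for every robust separator $\theta$, the numbers $s=\Phi^{-1}({\sf SA}(\theta))$ and $r=\Phi^{-1}({\sf RA}(\theta))$ satisfy*
$$\sqrt{\delta H(r)}\ \le\ w_q\Big(\sqrt{1-s_+^2/V^2},\ \frac{\sigma_+(s-r)}{\varepsilon_0}\Big)+\zeta .\tag{4.2}$$

The factor $\delta$ in (4.2) cannot be replaced by $c\delta$ for any $c>1$. Otherwise separability would force $c\delta\le\Delta_p(\varepsilon_0/\sigma_+,V)$, contradicting Theorems 4.1(b) and 4.2(b) with $V_1=V$ and $\sigma$ close to $\sigma_+$.

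### 4.4 Training loss, SA and RA in the non-separable regime

For $a,w\ge0$, let
$$\Lambda(r,a,w)=\inf\big\{\mathbb E\,\ell(r+ag+S):\ \delta\,\mathbb ES^2\le w^2\big\},$$
where $S$ is any random variable coupled with $g$. Put
$$\Psi_\Gamma(a,s,\kappa)=\Lambda\big(s-\kappa,a,\omega_\Gamma(a,s,\kappa)\big),\qquad L_\Gamma=\inf_{\mathcal F}\Psi_\Gamma .$$

**Theorem 4.4.** *We have $L_+\le L_\Sigma\le L_-$. If $\delta>\limsup\delta_\Sigma$, then for every $\zeta>0$ the following hold w.h.p.*

- *(a) The loss $\mathcal L$ attains its minimum, and $|\min\mathcal L-L_\Sigma|\le\zeta$.*
- *(b) The triple of every minimizer is within $\zeta$ of $\{(a,s,\kappa)\in\mathcal F:\Psi_+(a,s,\kappa)\le L_-+\zeta\}$.*

Since the triple determines both accuracies, part (b) encloses them using only the two diagonal problems.

## 5 Results for special cases of $p$

Convex duality gives $w_q(\alpha,k)=\inf\{\alpha\|g_1\|_{L^2}+k\|g_2\|_{L^p}:g_1+g_2=g\}$.

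### 5.1 Results for $\ell_2$ perturbation

Here $w_2(\alpha,k)=\min(\alpha,k)$, and $\Delta_2(\varepsilon_0,0)=1/\mathbb E(g+\varepsilon_0)_+^2$ is Gardner's capacity [Gar88]. In Theorem 4.2(b) with $V=0$, the limiting ratio $\delta_+/\delta_\Sigma$ tends to $\sigma_+^2/\sigma^2$ as $\varepsilon_0\to\infty$. So the factor $\nu$ in Theorem 4.1 is best possible.

### 5.2 Results for $\ell_\infty$ perturbation

The optimal decomposition is soft thresholding:
$$w_1(\alpha,k)=\inf_{\tau\ge0}\Big\{\tau k+\alpha\sqrt{\mathbb E(|g|-\tau)_+^2}\Big\}.$$
If all $\Sigma_{jj}\le1$, then Theorem 3.2, inequality (B.1) and Lemma C.2(a) give
$$\mathbb E\max_{\|\theta\|_1\le1,\ \|\theta\|_\Sigma\le\alpha}\langle\Sigma^{1/2}h,\theta\rangle\ \le\ \inf_{\tau\ge0}\Big\{\tau+\alpha\sqrt{d\,\mathbb E(|g|-\tau)_+^2}\Big\}.$$
The right side is the usual isotropic bound, now valid under every correlation. For $\alpha\le1$ and large $d\alpha^2$ it is about $\sqrt{2\log(d\alpha^2)}$, compared with $4\sqrt{\log(8ed\alpha^2)}$ from [Bel19, Proposition 1].

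### 5.3 Results for $\ell_1$ perturbation

The two parts of the decomposition exchange roles:
$$w_\infty(\alpha,k)=\inf_{\tau\ge0}\Big\{k\,\mathbb E(|g|-\tau)_++\alpha\sqrt{\mathbb E\min(g^2,\tau^2)}\Big\}.$$

## 6 Proof sketch and mathematical challenges

Unless $\Sigma$ is diagonal, neither $\Sigma\preceq D_+$ nor $D_-\preceq\Sigma$ holds. So monotonicity in the covariance cannot give the comparison. The class mean also destroys the symmetry that Šidák's inequality needs. We proceed in four steps.

**Step I: Fixing the mean.** We compare optimal values with the mean of the solution held fixed. Analytically, this means taking a Legendre transform.

**Step II: Turning on the noise gradually.** As the noise variance $t$ grows from $0$ to $1$, the negative of the value at mean $m$ solves
$$\partial_tu=-\tfrac12\operatorname{tr}\big[\Gamma(\Gamma+\nabla^2u)^{-1}\big],\qquad u(0,\cdot)=R .$$
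The initial condition does not depend on $\Gamma$.

**Step III: Comparison at a touching point.** For diagonal $\Gamma$ the Hessian stays diagonal. The maximum principle therefore needs to compare the equations only on diagonal Hessians, where an elementary matrix inequality applies.

**Step IV: Returning to the data.** Gordon's inequality turns widths into statements about separability and training loss. The extremal examples add one very large and one very small eigenvalue to $\sigma^2I$. These set the two diagonals independently while leaving the ability to fit noise unchanged.

## 7 Discussion

### 7.1 What is sharp

The range of the threshold is exact. The accuracy results are enclosures. We do not claim that every point allowed by Theorem 4.3 or Theorem 4.4(b) occurs, or that the accuracies themselves are ordered. Theorem 4.4 also excludes losses that are not Lipschitz, such as the exponential loss.

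### 7.2 Bounded spectra

The examples in Theorem 4.2(b) have growing condition number. Keeping their two outlying eigenvalues fixed, one large and one small, gives $D_\pm=(\sigma^2+o(1))I$. The same proof then shows that each end of (4.1) separately can be approached with a spectrum bounded in $d$. The exact range under a prescribed condition number remains open.

## A Proofs for the comparison principle (Section 3)

For $A\succeq0$, let
$$J_\Gamma(A)=\operatorname{tr}[\Gamma(\Gamma+A)^{-1}]=\operatorname{tr}\big[(I+\Gamma^{-1/2}A\Gamma^{-1/2})^{-1}\big].$$
This function decreases in $A$. Differentiating in $c\ge0$ shows that
$$J_\Gamma(A+cI)\ge J_\Gamma(A)-c\operatorname{tr}\Gamma^{-1}.\tag{A.1}$$

**Lemma A.1.** *For diagonal $A\succeq0$, we have $J_-(A)\le J_\Sigma(A)\le J_+(A)$.*

*Proof.* By continuity, assume $A\succ0$. Every $M\succ0$ satisfies $(M^{-1})_{jj}\ge1/M_{jj}$. Therefore
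$$J_\Sigma(A)=d-\sum_jA_{jj}[(\Sigma+A)^{-1}]_{jj}\le d-\sum_j\frac{A_{jj}}{\Sigma_{jj}+A_{jj}}=J_+(A).$$
Since $\Sigma(\Sigma+A)^{-1}=(A^{-1}+\Sigma^{-1})^{-1}A^{-1}$, we also have
$$J_\Sigma(A)\ge\sum_j\frac{A_{jj}^{-1}}{A_{jj}^{-1}+(\Sigma^{-1})_{jj}}=J_-(A).\qquad\blacksquare$$

### A.1 Proof of Proposition 3.3

**Dual form.** Put
$$\varphi(b)=\max_\theta\big\{\langle b,\theta\rangle-\tfrac12\|\theta\|_\Gamma^2-R(\theta)\big\},\qquad F_t(b)=\mathbb E\,\varphi(b+\sqrt t\,\Gamma^{1/2}h).$$
The function $\varphi$ is convex. Its gradient is the maximizer and is Lipschitz. As $R$ is bounded near $0$, we have $F_1(b)\ge\varphi(b)\to\infty$ when $|b|\to\infty$. So $F_1$ has a minimizer $b_*$.

Every centered $Y$ has objective at most $F_1(b_*)$. The vector $Y=\nabla\varphi(b_*+\Gamma^{1/2}h)$ is centered, because $\nabla F_1(b_*)=0$, and it attains this value. Hence
$$G_\Gamma(R)=\min_bF_1(b).\tag{A.2}$$

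**Smoothing.** Replace $\rho_j$ by $\rho_j^N(x)=\min_y\{\rho_j(y)+N(x-y)^2/2\}$. These nonnegative convex functions have $N$-Lipschitz derivatives and increase to $\rho_j$.

For fixed $b$, the maximizers defining $\varphi^N(b)$ are bounded. If $\theta$ is a limit point, then for every $N_0$,
$$\lim_N\varphi^N(b)\le\langle b,\theta\rangle-\tfrac12\|\theta\|_\Gamma^2-R^{N_0}(\theta).$$
Thus $\varphi^N\downarrow\varphi$. By monotone convergence $F_1^N\downarrow F_1$, and by (A.2), $G_\Gamma(R^N)\downarrow G_\Gamma(R)$. We may therefore assume that $\nabla R$ is $N$-Lipschitz.

**The equation.** Now $(\Gamma+NI)^{-1}\preceq\nabla^2\varphi\preceq\Gamma^{-1}$ almost everywhere. For $t>0$, the function $F_t$ is smooth, obeys the same bounds, and solves $\partial_tF_t=\frac12\operatorname{tr}(\Gamma\nabla^2F_t)$. In particular $\nabla F_t$ is a diffeomorphism of $\mathbb R^d$.

With $*$ denoting convex conjugation, set
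$$u_\Gamma(t,m)=F_t^*(m)-\tfrac12\|m\|_\Gamma^2 .$$
This is smooth for $t>0$ by the implicit function theorem. At $m=\nabla F_t(b)$ we have $\partial_tF_t^*(m)=-\partial_tF_t(b)$ and $\nabla^2F_t^*(m)=(\nabla^2F_t(b))^{-1}$. Hence
$$\nabla^2u_\Gamma\succeq0,\qquad \partial_tu_\Gamma=-\tfrac12J_\Gamma(\nabla^2u_\Gamma).\tag{A.3}$$
The Hessian bounds give $\varphi\le F_t\le\varphi+td/2$. Conjugating,
$$R-td/2\le u_\Gamma(t,\cdot)\le R.\tag{A.4}$$
By (A.2), $u_\Gamma(1,0)=-G_\Gamma(R)$. If $\Gamma$ is diagonal, then $\varphi$, $F_t$ and $u_\Gamma$ are sums of functions of single coordinates, so $\nabla^2u_\Gamma$ is diagonal.

**Maximum principle.** Let $(\Gamma_1,\Gamma_2)$ be $(D_+,\Sigma)$ or $(\Sigma,D_-)$, and write $u_i=u_{\Gamma_i}$. Fix $c>0$, put $\tau=\operatorname{tr}\Sigma^{-1}$, and consider
$$u_1-u_2-\tfrac c2|m|^2-c\tau t\quad\text{on }(0,1]\times\mathbb R^d .$$
Suppose its supremum is positive. By (A.4), it is attained at a point with $t>0$. At that point, with $A_i=\nabla^2u_i$,
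$$\partial_tu_1-\partial_tu_2\ge c\tau,\qquad A_1\preceq A_2+cI .$$
In both cases $J_{\Gamma_1}(A_1)\ge J_\Sigma(A_1)$ and $J_{\Gamma_2}(A_2)\le J_\Sigma(A_2)$. Indeed, one of the two is an identity, and the other is Lemma A.1 applied to a diagonal Hessian. By (A.3) and (A.1),
$$\partial_tu_1-\partial_tu_2\le\tfrac12\big[J_\Sigma(A_2)-J_\Sigma(A_2+cI)\big]\le c\tau/2,$$
which is a contradiction. Letting $c\downarrow0$ gives $u_1(1,0)\le u_2(1,0)$, that is, $G_{\Gamma_2}(R)\le G_{\Gamma_1}(R)$. ∎

### A.2 Proof of Theorem 3.2

For $m\in\mathbb R^d$, $\alpha>0$ and $K>\|m\|_q$, let
$$W_\Gamma=\sup\big\{\mathbb E\langle\Gamma^{1/2}h,Y\rangle:\ \mathbb EY=0,\ \mathbb E\|Y\|_\Gamma^2\le\alpha^2,\ \|m+Y\|_{L^q}\le K\big\}.$$
Then $\sqrt d\,\omega_\Gamma(a,s,\kappa)$ is the supremum of $W_\Gamma$ over those $(m,\alpha,K)$ with $\|m\|_\Sigma^2+\alpha^2<a^2$, $\langle\mu,m\rangle>s$ and $\varepsilon K<\kappa$. This range does not depend on $\Gamma$, so it suffices to compare the $W_\Gamma$.

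Let $q<\infty$. The point $Y=0$ satisfies both inequality constraints strictly. Lagrange duality, followed by a rescaling of $Y$, gives
$$W_\Gamma=\inf_{\eta,\lambda>0}\Big\{\tfrac12\eta\alpha^2+\lambda K^q+\eta^{-1}G_\Gamma(R_{\eta,\lambda})\Big\},\qquad R_{\eta,\lambda}(y)=\eta\lambda\|m+y/\eta\|_q^q .$$
Zero multipliers can be omitted because the penalized supremum is nonincreasing in both multipliers. For $q=\infty$, drop $\lambda$ and let $R$ be the convex indicator of $\{y:\|m+y/\eta\|_\infty\le K\}$. In each case Proposition 3.3 applies inside the infimum. ∎

## B Proofs for the range of the threshold (Sections 4.1 and 4.2)

### B.1 Proof of Theorems 4.1(a) and 4.2(a)

Theorem 3.2 gives $\delta_-\le\delta_\Sigma\le\delta_+$. Let $\Theta$ be admissible for $D_+$, and replace $\Theta_j$ by its mean whenever $\mathbb E[h_j\Theta_j]<0$. This preserves admissibility and does not lower the objective. The result is also admissible for $D_-$. Since $D_-\succeq D_+/\nu$, we obtain $\omega_-\ge\omega_+/\sqrt\nu$, which proves Theorem 4.1(a).

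Next we show that if $D_+\preceq\sigma_+^2I$, then
$$\omega_+(a,s,\kappa)\le w_q\Big(\sqrt{a^2-s_+^2/V^2},\ \sigma_+\kappa/\varepsilon_0\Big).\tag{B.1}$$
An admissible $\Theta$ has $\|m\|_\Sigma\ge s_+/V$. Its odd part $Y(h)=(\Theta(h)-\Theta(-h))/2$ has the same objective, no larger variance and no larger $L^q$ norm. Choose $j$ uniformly from $\{1,\dots,d\}$, and set $g=h_j$ and $T=\sqrt{d\Sigma_{jj}}\,Y_j$. Since $\varepsilon=\varepsilon_0d^{1/2-1/q}$,
$$\mathbb E[gT]=d^{-1/2}\mathbb E\langle D_+^{1/2}h,\Theta\rangle,\qquad \mathbb ET^2\le a^2-\|m\|_\Sigma^2,\qquad \|T\|_{L^q}\le\sigma_+\kappa/\varepsilon_0 .$$
This proves (B.1). Taking $t=s_+/V$ and $k=\sigma_+\kappa/\varepsilon_0$ gives $\delta_+\le\Delta_p(\varepsilon_0/\sigma_+,V)$.

For the lower bound, take an odd $T$ with $\mathbb ET(g)^2<1$ and put $\Theta_j=T(h_j)/\sqrt{d(D_-)_{jj}}$. Its mean is zero, its normalized objective is $\mathbb E[gT]$, and $\varepsilon\|\Theta\|_{L^q}\le\varepsilon_0\|T\|_{L^q}/\sigma_-$. Hence $\delta_-\ge\Delta_p(\varepsilon_0/\sigma_-,0)$. ∎

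### B.2 Proof of Theorem 4.2(b)

**Continuity.** We have $\sqrt{H(Vt-\varepsilon_0k)}\ge\max\{\sqrt{H(V)},\varepsilon_0k-V\}\ge c(1+k)$, with $c>0$ independent of $t$ and $k$. Changing $(\varepsilon_0,V)$ by at most $\eta$ in each coordinate changes the left side by at most $\eta(1+k)$. Thus $\Delta_p$ is continuous for $\varepsilon_0>0$. The last assertion of the theorem then follows from the first by the intermediate value theorem.

**Construction.** Let $v_1=(1,\dots,1)/\sqrt d$ and $v_2=(1,-1,\dots,1,-1)/\sqrt d$. Set
$$\Sigma=\sigma^2(I-v_1v_1^T-v_2v_2^T)+Av_1v_1^T+Bv_2v_2^T,\qquad \mu=V_1\sqrt A\,v_1+\sqrt{(V^2-V_1^2)B}\,v_2,$$
where $A\ge B>0$ solve
$$A+B=d\sigma_+^2-(d-2)\sigma^2,\qquad A^{-1}+B^{-1}=d\sigma_-^{-2}-(d-2)\sigma^{-2}.$$
Both right sides tend to infinity. A solution exists once their product is at least $4$, and then $A\to\infty$ and $B\to0$. The required values of $D_\pm$ and $\mu^T\Sigma^{-1}\mu$ follow directly. Take $d$ large enough that $B\le\sigma^2\le A$.

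**Upper limit.** Let $\Theta$ be admissible for $(1,s,\kappa)$ with $\Gamma=\Sigma$. Let $t=\|m\|_\Sigma$, and let $Y$ be the odd part of $\Theta$. Hölder's inequality gives $|\langle v_2,m\rangle|\le\kappa/\varepsilon_0$, so
$$s-\kappa\le V_1t-(1-\eta_d)\kappa,\qquad \eta_d=V\sqrt B/\varepsilon_0\to0 .$$
The matrix $\Sigma'=\sigma^2(I-v_2v_2^T)+Bv_2v_2^T$ satisfies $\Sigma'\preceq\Sigma$ and has diagonal at most $\sigma^2$. By Cauchy–Schwarz,
$$\mathbb E\langle(\Sigma^{1/2}-\Sigma'^{1/2})h,Y\rangle\le\big(A\,\mathbb E\langle v_1,Y\rangle^2\big)^{1/2}\le1 .$$
Apply Theorem 3.2 and (B.1) to $Y$ in the model $(0,\Sigma')$. This gives
$$d^{-1/2}\mathbb E\langle\Sigma^{1/2}h,\Theta\rangle\le w_q\big(\sqrt{1-t^2},\sigma\kappa/\varepsilon_0\big)+d^{-1/2}.$$
The denominators in $\delta_\Sigma$ are at least $H(V)$, so $\delta_\Sigma\le\Delta_p((1-\eta_d)\varepsilon_0/\sigma,V_1)+o(1)$.

**Lower limit.** Fix $t\ge0$ and an odd $T\in L^q$ with $t^2+\mathbb ET^2<1$ and $\mathbb E[gT]\ge0$. Let $Y_j=T(h_j)/(\sigma\sqrt d)$. The symmetric event $E=\{|\langle v_1,Y\rangle|\le d^{-1/4}\}$ has probability tending to one, by Chebyshev's inequality. Define
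$$\Theta=\mathbf 1_E\big(Y-\langle v_1,Y\rangle v_1\big)+tv_1/\sqrt A .$$
Then $\|m\|_\Sigma=t$, $\langle\mu,m\rangle=V_1t$ and $\mathbb E\|\Theta-m\|_\Sigma^2\le\mathbb ET^2$. Since $\varepsilon\|v_1\|_q=\varepsilon_0$,
$$\varepsilon\|\Theta\|_{L^q}\le\varepsilon_0\big(\|T\|_{L^q}/\sigma+d^{-1/4}+A^{-1/2}\big).$$
The directions $v_1,v_2$ contribute $O(1)$ to $\mathbb E\langle\Sigma^{1/2}h,\Theta\rangle$. By the law of large numbers in $L^1$,
$$d^{-1/2}\mathbb E\langle\Sigma^{1/2}h,\Theta\rangle=\mathbb E\Big[\mathbf 1_E\,\frac1d\sum_jh_jT(h_j)\Big]+o(1)\to\mathbb E[gT].$$
Optimizing over $t$ and $T$ gives $\liminf\delta_\Sigma\ge\Delta_p(\varepsilon_0/\sigma,V_1)$. ∎

## C Proofs for the training data (Sections 4.1, 4.3 and 4.4)

The vector of robust margins of $\theta$ is $r(\theta)\mathbf 1+Z\Sigma^{1/2}\theta$, where $Z\in\mathbb R^{n\times d}$ is standard Gaussian. Let $\mathbf g\sim N(0,I_n)$ be independent of $h$. For a nonempty compact $\mathcal T\subset\mathbb R^d$, put
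$$X_{\mathcal T}=\max_{\theta\in\mathcal T}\langle\Sigma^{1/2}h,\theta\rangle .$$
Constants in this appendix do not depend on $d$.

### C.1 Technical lemmas

We use Gordon's inequality in the form of [TOH15, Theorem 3(i)]. For compact ranges of $x$ and $y$, continuous $\psi$, and independent standard Gaussian $G,g',h'$,
$$\mathbb P\Big(\min_x\max_y\{y^TGx+\psi(x,y)\}<c\Big)\le2\,\mathbb P\Big(\min_x\max_y\{|x|\langle g',y\rangle+|y|\langle h',x\rangle+\psi(x,y)\}\le c\Big).$$

**Lemma C.1.** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex.*

- *(a) $\mathbb P(Z\Sigma^{1/2}\mathcal T\cap C\ne\emptyset)\le2\,\mathbb P\big(\min_{\theta\in\mathcal T}\operatorname{dist}(a(\theta)\mathbf g,C)\le(X_{\mathcal T})_+\big)$.*
- *(b) If $\mathcal T$ is convex, then $\mathbb P(Z\Sigma^{1/2}\mathcal T\cap C=\emptyset)\le2\,\mathbb P\big(\max_{\theta\in\mathcal T}\operatorname{dist}(a(\theta)\mathbf g,C)\ge X_{\mathcal T}\big)$.*

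*Proof.* By intersecting with balls of growing radius, we may assume $C$ is compact. Let $v$ range over $\Sigma^{1/2}\mathcal T$ and $u$ over the unit sphere of $\mathbb R^n$.

If the two sets meet, then $\min_v\max_u\{u^TZv-\max_{z\in C}\langle u,z\rangle\}\le0$. Apply Gordon's inequality with $c\downarrow0$, and replace $h$ by $-h$. For $x\notin C$ we have $\max_u\{\langle u,x\rangle-\max_{z\in C}\langle u,z\rangle\}=\operatorname{dist}(x,C)$. So the auxiliary value is positive outside the event on the right of (a).

If $\mathcal T$ is convex and the sets are disjoint, strict separation gives $\min_u\max_v\{u^TZv-\min_{z\in C}\langle u,z\rangle\}<0$. Apply Gordon's inequality to $Z^T$. In the auxiliary problem, choose the $v$ that attains $X_{\mathcal T}$. This shows that its value is at least $X_{\mathcal T}-\operatorname{dist}(|v|\mathbf g,C)$, which proves (b). ∎

**Lemma C.2.**

- *(a) If $a(\theta)<a$, $s(\theta)>s$ and $\kappa(\theta)<\kappa$ on $\mathcal T$, then $\mathbb EX_{\mathcal T}\le\sqrt d\,\omega_\Sigma(a,s,\kappa)$.*
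- *(b) Let $(a,s,\kappa)\in\mathcal F$ be a bounded sequence, $r=s-\kappa$ and $\zeta>0$. Then $\mathcal T=\{\theta:a(\theta)\le a,\ r(\theta)\ge r-\zeta\}$ satisfies $X_{\mathcal T}\ge\sqrt d\,(\omega_\Sigma(a,s,\kappa)-\zeta)$ w.h.p.*

*Proof.* For (a), a measurable maximizer is admissible.

For (b), write $\xi=\Sigma^{1/2}h$ and choose an admissible $\Theta$ with $\mathbb E\langle\xi,\Theta\rangle\ge\sqrt d\,\omega_\Sigma-1$. Then $\mathbb E\,a(\Theta)^2\le a^2$ and $r(m)\ge\mathbb E\,r(\Theta)\ge r$. So $m$ is a Slater point, and
$$X_{\mathcal T}=\min_{\lambda\ge0}\{aM_\lambda-\lambda(r-\zeta)\},\qquad M_\lambda=\max_{a(\theta)\le1}\{\langle\xi,\theta\rangle+\lambda r(\theta)\}\ge0 .$$
Testing with $m$, the optimal $\lambda$ satisfies $a|h|\ge X_{\mathcal T}\ge-a|h|+\lambda\zeta$. Hence $\lambda=O(\sqrt d)$ w.h.p.

For deterministic $k\ge0$, homogeneity gives $\langle\xi,\Theta\rangle+k\,r(\Theta)\le a(\Theta)M_k$. The variable $M_k$ is 1-Lipschitz in $h$, so its variance is at most one. By Cauchy–Schwarz,
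$$\mathbb E\langle\xi,\Theta\rangle+kr\le a(\mathbb EM_k+1).$$
Gaussian concentration gives $M_k\ge\mathbb EM_k-d^{1/4}$ simultaneously for all integers $0\le k\le d$, w.h.p. For $k=\lceil\lambda\rceil$ we have $M_k\le M_\lambda+V$. Therefore
$$X_{\mathcal T}\ge\mathbb E\langle\xi,\Theta\rangle-a(1+d^{1/4}+V)-|r|.\qquad\blacksquare$$

**Properties of $\Lambda$.** The function $\Lambda$ is Lipschitz in all three arguments and nonincreasing in $r$ and $w$. It is nondecreasing in $a$, as one sees by splitting $ag$ into independent Gaussian parts, conditioning on one, and using Jensen's inequality.

Let $\Lambda_n$ be defined like $\Lambda$, with $g$ drawn from the empirical law of $\mathbf g$. By coupling, $|\Lambda_n-\Lambda|$ is at most $a$ times the Wasserstein-1 distance from that law to $N(0,1)$. Thus $\Lambda_n-\Lambda\to0$ in probability, uniformly for bounded $a$.

For $C(r,L)=\{z\in\mathbb R^n:\frac1n\sum_i\ell(r+z_i)\le L\}$, Jensen's inequality gives
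$$\operatorname{dist}(a\mathbf g,C(r,L))\le w\sqrt{n/\delta}\iff\Lambda_n(r,a,w)\le L.\tag{C.1}$$

**Lemma C.3.** *Fix $K,\zeta>0$. W.h.p., for every $\theta$ with $a(\theta),\kappa(\theta)\le K$ there is $(a,s,\kappa)\in\mathcal F$ within $\zeta$ of its triple such that $\mathcal L(\theta)\ge\Psi_\Sigma(a,s,\kappa)-\zeta$.*

*Proof.* Cover the possible triples by a fixed finite number of closed cubes of side $\eta$. Consider a cube with lower corner $(a_0,s_0,\kappa_0)$, where $a_0\ge0$. Suppose the compact set $\mathcal T$ of classifiers with triple in this cube is nonempty. Put
$$(a,s,\kappa)=(a_0+2\eta,\ s_0-\eta,\ \kappa_0+2\eta),\qquad \omega=\omega_\Sigma(a,s,\kappa).$$
Lemma C.2(a) and concentration give $(X_{\mathcal T})_+\le(\omega+\eta)\sqrt{n/\delta}$ w.h.p.

Let $r_1=s_0-\kappa_0+\eta$ and $L=\Lambda(r_1,a_0,\omega+\eta)-\eta$. W.h.p., $\Lambda_n(r_1,b,\omega+\eta)>L$ for all $b\in[a_0,a_0+\eta]$. By (C.1) and Lemma C.1(a), the set $Z\Sigma^{1/2}\mathcal T$ misses $C(r_1,L)$ w.h.p. Since $r(\theta)\le r_1$ on $\mathcal T$, it follows that $\mathcal L>L\ge\Psi_\Sigma(a,s,\kappa)-O(\eta)$ there. Take $\eta$ small and apply a union bound over the cubes. ∎

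A superscript $0$ will refer to the loss $\ell^0(t)=\max(-t,0)$. The functions $\mathcal L^0$, $\Lambda^0$ and $\Psi^0_\Sigma$ are positively homogeneous.

**Lemma C.4.** *For a compact interval $I$ and $\zeta>0$, there is $c>0$ such that $\Lambda^0(r,1,w)\ge c$ whenever $r\in I$ and $0\le w\le\sqrt{\delta H(r)}-\zeta$.*

*Proof.* Let $U=\min\{(-r-g)_+,M\}$, with $M$ so large that $\|U\|_{L^2}\ge\sqrt{H(r)}-\zeta/(2\sqrt\delta)$ on $I$. Since $M\ell^0(t)\ge-Ut$,
$$M\Lambda^0(r,1,w)\ge\|U\|_{L^2}\big(\|U\|_{L^2}-w/\sqrt\delta\big)\ge\zeta^2/(4\delta).\qquad\blacksquare$$

### C.2 Proof of Theorems 4.1(b) and 4.3

**Constraints on separators.** The average row of $Z$ has norm at most $2/\sqrt\delta$ w.h.p. With $K_0=V+2/\sqrt\delta$, Jensen's inequality then gives
$$\mathcal L^0(\theta)\ge\kappa(\theta)-K_0a(\theta)\quad\text{for all }\theta.\tag{C.2}$$
Fix a small $\eta>0$. By Lemma C.3 and homogeneity, the following holds w.h.p. Every $\theta$ with $a(\theta)=1$ and $\kappa(\theta)\le K_0+1$ has a triple within $O(\eta)$ of some $(1,s,\kappa)\in\mathcal F$ satisfying
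$$\Psi^0_\Sigma(1,s,\kappa)\le2\big(\mathcal L^0(\theta)+\eta\big).\tag{C.3}$$
A robust separator with $a(\theta)=1$ has $\mathcal L^0(\theta)=0$, so by (C.2) it is covered by (C.3). If $\eta$ is small in terms of $\zeta$, Lemma C.4 forces
$$\sqrt{\delta H(s-\kappa)}\le\omega_\Sigma(1,s,\kappa)+\zeta.\tag{C.4}$$
When $\delta>\limsup\delta_\Sigma$, this is impossible for small $\zeta$, because $H(s-\kappa)\ge H(V)>0$. This proves the second half of Theorem 4.1(b).

The function $w_q$ is concave. It tends to zero at the boundary of the quadrant, since $w_q(\alpha,k)\le\tau k+\alpha\|(|g|-\tau)_+\|_{L^2}$ for all $\tau\ge0$. Hence it is uniformly continuous on compact sets. Theorem 4.3 now follows from (C.4), Theorem 3.2 and (B.1).

**Existence of a separator.** Suppose $\delta<\liminf\delta_\Sigma$. There are $\zeta_0>0$ and triples $(1,s,\kappa)\in\mathcal F$ with $\omega_\Sigma^2\ge(\delta+\zeta_0)H(r)$, where $r=s-\kappa$. These triples are bounded, because $\omega_\Sigma\le1$, $s<V$ and $\kappa>0$. For a small fixed $\zeta$ we therefore have
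$$\omega_\Sigma-2\zeta\ge\sqrt{\delta H(r-2\zeta)} .$$

Take $\mathcal T$ from Lemma C.2(b), and let $C=\{z:z_i\ge2\zeta-r\text{ for all }i\}$. The distance from $b\mathbf g$ to $C$ is convex in $b$. At both $b=0$ and $b=1$, its square is at most $n(H(r-2\zeta)+o(1))$ w.h.p. So w.h.p. it is less than $X_{\mathcal T}$ for all $b\in[0,1]$. Lemma C.1(b) yields $\theta\in\mathcal T$ with $Z\Sigma^{1/2}\theta\in C$. All robust margins of this $\theta$ are at least $\zeta$. ∎

### C.3 Proof of Theorem 4.4

Theorem 3.2 gives $\Psi_+\le\Psi_\Sigma\le\Psi_-$, and hence $L_+\le L_\Sigma\le L_-$. Now assume $\delta>\limsup\delta_\Sigma$.

**Boundedness.** For large $d$, the gap $\sqrt{\delta H(s-\kappa)}-\omega_\Sigma(1,s,\kappa)$ is bounded below by a positive constant. Use Lemma C.4 for bounded $r=s-\kappa$, and the bound $\Lambda^0(r,1,w)\ge-r-w/\sqrt\delta$ for very negative $r$. Since $s<Va$ and $\kappa>0$, homogeneity gives
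$$\Psi^0_\Sigma(a,s,\kappa)\ge c(a+|s|+\kappa)\quad\text{on }\mathcal F .$$
By (C.2) and (C.3), w.h.p. we also have $\mathcal L^0(\theta)\ge c'(a(\theta)+\kappa(\theta))$ for all $\theta$.

Our assumptions on the loss imply $\ell\ge c''\ell^0-C'$ for constants $c''>0$ and $C'$. Both $\inf\mathcal L$ and $L_\Sigma$ are at most $\ell(0)$. Hence near-minimizers of $\Psi_\Sigma$ are bounded. Likewise, w.h.p. the minimizers of $\mathcal L$ exist and have bounded triples.

**Upper bound.** Choose bounded triples with $\Psi_\Sigma(a,s,\kappa)\le L_\Sigma+\zeta$. Write $r=s-\kappa$ and $\omega=\omega_\Sigma(a,s,\kappa)$.

If $\omega<2\zeta$, take a constant admissible $m$. By Chebyshev's inequality, $\mathcal L(m)\le\Lambda(r,a,0)+\zeta\le L_\Sigma+O(\zeta)$ w.h.p.

Otherwise, take $\mathcal T$ from Lemma C.2(b) and put $L=\Lambda(r-\zeta,a,\omega-2\zeta)+\zeta$. By (C.1), w.h.p.
$$\max_{0\le b\le a}\operatorname{dist}\big(b\mathbf g,C(r-\zeta,L)\big)\le(\omega-2\zeta)\sqrt{n/\delta}<X_{\mathcal T}.$$
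Lemma C.1(b) then gives $\min\mathcal L\le L\le L_\Sigma+O(\zeta)$ w.h.p.

**Conclusion.** By Lemma C.3, w.h.p. the triple of every minimizer is within $\zeta$ of some $(a,s,\kappa)\in\mathcal F$ with
$$\max\{L_\Sigma,\Psi_+(a,s,\kappa)\}\le\Psi_\Sigma(a,s,\kappa)\le\min\mathcal L+\zeta\le L_\Sigma+O(\zeta)\le L_-+O(\zeta).$$
Since $\zeta$ is arbitrary, both parts follow. ∎
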